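# Peeling the non-backtracking centrality and the percolation threshold of locally tree-like networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing places the bond percolation threshold at the inverse of the largest eigenvalue of the non-backtracking matrix. This prediction can fail when the associated centrality is localized on a small subgraph. Here we ask what remains of the eigenvalue if one repeatedly deletes the most central node and recomputes. We consider growing networks in which no vanishing fraction of the nodes is adjacent to a positive fraction, and call $\mu_*$ the eigenvalue left after a vanishing fraction of deletions. If the networks are locally tree-like, we prove that $1/\mu_*$ is exactly the threshold at which a positive fraction of the nodes joins unbounded clusters. No random model or degree bound is assumed, and the corresponding criterion holds with arbitrary short loops when the occupation probability tends to zero. We also prove that a gap between the original eigenvalue and $\mu_*$ forces the centrality of the 2-core to localize. Finally, we show by example that $\mu_*$ need not be close to any eigenvalue of the original matrix.

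## Introduction

The non-backtracking (NB) matrix $\mathbf B$ of a network describes walks that never immediately retrace an edge. Its largest eigenvalue (LEV) $\mu$ gives the message-passing estimate $1/\mu$ of the bond percolation threshold [1, 2]. Its principal eigenvector defines the non-backtracking centrality (NBC) [3].

Pastor-Satorras and Castellano [4] found that the NBC of many real networks is localized on a dense core or on a set of overlapping hubs. In their simulations, $1/\mu$ then often marks the formation of a small cluster, and a much larger cluster appears at a second transition. They left the prediction of this second transition as a challenge. Martin, Rogers and Zanetti [5] later proposed to read it from the largest real eigenvalue of $\mathbf B$ with a delocalized eigenvector.

The picture of Ref. [4] suggests a different question. If we delete the node where the NBC is largest, the centrality may move to another small subgraph, and then to a third. Does this cascade end, and does the eigenvalue at its end have a physical meaning? We show that, on locally tree-like networks without macroscopic hubs, it ends at the inverse of the percolation threshold.

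Consider a finite simple graph $G$ with $N$ nodes and degrees $k_i$. The NB matrix acts on vectors indexed by directed edges as

$$(\mathbf Bv)_{i\to j}=\sum_{l\sim i,\;l\ne j}v_{l\to i}.$$

Let $\mu(G)$ be the larger of $1$ and the spectral radius of $\mathbf B$. It cannot increase when nodes or edges are deleted. If $\mu=\mu(G)>1$, take a nonzero $v\ge0$ with $\mathbf Bv=\mu v$. The NBC is

$$x_i=\sum_{j\sim i}v_{j\to i}.$$

When $v$ is not unique, our results hold for every choice.

## Results

### The peeling curve

Set $G^0=G$ and $\mu_t=\mu(G^t)$. If $\mu_t>1$, let $y_t$ be a node of largest NBC in $G^t$, with ties broken arbitrarily, and set $G^{t+1}=G^t-y_t$. Otherwise set $G^{t+1}=G^t$. We call this procedure *peeling*. For a sequence of networks $G_N$ with $N\to\infty$, define the *plateau*

$$\mu_*=\lim_{f\downarrow0}\ \limsup_{N\to\infty}\ \mu_{\lfloor fN\rfloor}\in[1,\infty].\tag{1}$$

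For every $s>\mu_*$, peeling brings the LEV below $s$ in $o(N)$ steps.

Write $\partial U$ for the set of nodes with a neighbor in $U$. The sequence has *macroscopic hubs* if there are sets $U_N$ with $|U_N|=o(N)$ and $|\partial U_N|\neq o(N)$. By Hölder's inequality, this is impossible if $\langle k^a\rangle$ is bounded for some $a>1$.

Although peeling is greedy, it can be compared with the best possible deletion (see Methods M1 and M2).

**Theorem 1.** *(a) For every graph $G$ and every edge set $F$,*

$$\sum_{t\ge0}\big[\mu_t-\mu(G-F)\big]_+\le 2|F|.\tag{2}$$

*In particular, $\mu_t\le\mu(G-F)+2|F|/(t+1)$.*

*(b) For a sequence without macroscopic hubs,*

$$\mu_*=\inf\Big\{\limsup_{N\to\infty}\mu(G_N-X_N):\ X_N\text{ a set of }o(N)\text{ nodes}\Big\}.$$

Equation (2) involves neither the network size nor the degrees. If subgraphs with $m$ edges in total are responsible for the LEV, peeling cancels their effect to within $2m/t$ in $t$ steps, whatever their shape. The factor $2$ cannot be replaced by a constant below $1$, as one sees by reducing a complete graph to a Hamilton cycle. Part (b) shows that the plateau does not depend on the choices made during peeling.

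### Application to percolation

Keep each edge *open* independently with probability $p=p_N>0$, and let $C_i$ be the cluster of node $i$. Our order parameter is the fraction of nodes in unbounded clusters,

$$P=\lim_{L\to\infty}\ \limsup_{N\to\infty}\frac1N\sum_i\Pr(|C_i|\ge L).$$

The threshold $p_c$ is the infimum of the constants $p$ for which $P>0$, or $1$ if there are none.

The sequence is *locally tree-like* if, for each fixed $L$, the ball of radius $L$ around all but $o(N)$ nodes is a tree. This allows cliques and overlapping hubs that involve few nodes.

Let $\partial_pU$ be the set of nodes with an open edge to $U$. Percolation is *hub-driven* if there are deterministic sets with $|U_N|=o(N)$ and $\mathbb E|\partial_pU_N|\ne o(N)$. For constant $p$, this is equivalent to having macroscopic hubs.

**Theorem 2.** *For any sequences $G_N$ and $p_N$, let*

$$R=\lim_{f\downarrow0}\ \limsup_{N\to\infty}\ p_N\,\mu_{\lfloor fN\rfloor}.$$

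*(a) If $R>1$, and either the sequence is locally tree-like or $p_N\to0$, then $P>0$.*

*(b) If percolation is hub-driven, then $P>0$.*

*(c) If $R<1$ and percolation is not hub-driven, then $P=0$.*

The proofs are in Methods M3 and M4. When $p_N\to0$ and $R\ne1$, the theorem decides whether $P>0$ for every sequence of graphs. For constant $p$ we have $R=p\mu_*$, which gives our main formula.

**Corollary 3.** *A sequence with macroscopic hubs has $p_c=0$. Every other sequence has $p_c\ge1/\mu_*$, and if it is locally tree-like, then*

$$p_c=\frac1{\mu_*}.\tag{3}$$

Unbounded clusters need not merge into a giant one, since the network could be a union of many large pieces. They do merge under the following additional conditions:

- The mean degree is bounded.
- Equation (1) has the same value with $\liminf$ in place of $\limsup$.
- For every $\delta>0$ there is $\eta>0$ such that, for large $N$, every cut with at least $\delta N$ nodes on each side has at least $\eta N$ edges.

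For locally tree-like sequences without macroscopic hubs that satisfy these conditions, Eq. (3) is also the threshold for a cluster of size proportional to $N$ (see Method M5).

### Failure of message passing forces localization

Reference [4] identified localization as a cause of the failure of message passing. We prove a converse (see Method M6). Recall that the 2-core is what remains after repeatedly deleting nodes of degree at most one.

**Theorem 4.** *Consider a sequence without macroscopic hubs such that $\liminf\mu(G_N)>\mu_*$. Restrict the NBC to the 2-core and normalize it so that $\sum_ix_i^2=1$. Then some set of $o(N)$ nodes carries $1-o(1)$ of this sum. In particular, the inverse participation ratio $Y_4=\sum_ix_i^4$ satisfies $NY_4\to\infty$.*

Applying this to subsequences gives a test that needs no peeling. If a locally tree-like sequence has no macroscopic hubs and $Y_4=O(1/N)$ on the 2-core, then $p_c=1/\limsup\mu(G_N)$. Within this class, message passing can miss the threshold only if the NBC of the 2-core is localized.

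The restriction to the 2-core is necessary. Attach a complete $17$-ary tree of depth $h$ to one node of a $4$-clique, in the spirit of an example in Ref. [6]. Then $\mu=2$, whereas $\mu_*=p_c=1$. The NBC at depth $r$ is proportional to $2^{-r}$. On the whole network, therefore,

$$Y_4\asymp\frac{(17/16)^h}{(17/4)^{2h}}\asymp\frac1N,$$

and the usual test sees no localization.

### The threshold can be missing from the spectrum

One might expect $\mu_*$ to be present in the spectrum of $\mathbf B$, below the localized eigenvalues. The integrated hub studied in Ref. [4] shows that this can fail (see Method M7).

**Theorem 5.** *There are a constant $c_0>0$ and a locally tree-like sequence without macroscopic hubs such that $1/p_c=\mu_*=101$, but no real or complex eigenvalue of $\mathbf B$ lies within $c_0$ of $101$. Each network is a $102$-regular expander with one added hub of degree $o(N)$.*

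Hence no rule that selects an eigenvalue of $\mathbf B$ and inverts it can be asymptotically exact on the class covered by Eq. (3).

## Discussion

For locally tree-like networks without macroscopic hubs, the cascade of localized centralities ends at the macroscopic transition. The responsible subgraphs need not be identified, and they may be strongly coupled to the rest of the network. The closest earlier results treat a finite subgraph embedded in an infinite tree-like network [7], or give a heuristic choice of eigenvalue, supported by perturbation bounds for a core–periphery model [5]. Deletion according to NB scores has been studied for immunization and dismantling [8–10]. We are not aware of a previous analysis of its plateau, or of a bound such as Eq. (2).

On the rigorous side, the threshold of an infinite tree is the inverse of its branching number [11], and the threshold of suitable expanders is that of their local limit [12, 13]. McKenzie [14] bounded sub-leading NB eigenvalues from below in terms of the branching number. Equation (3) does not require a local limit and refers only to eigenvalues of finite matrices.

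For dense graphs, the threshold is the inverse of the adjacency LEV $\Lambda$ [15]. For arbitrary graphs, Christoph, Morawski and Wigderson [16] proved that a cluster of size at least proportional to $\Lambda$ typically appears above $1/\Lambda$. That cluster may lie entirely in a small core. Theorem 2 determines when a positive fraction of the network takes part.

Our results have three limitations. We do not treat the critical case $R=1$. For constant $p$ and abundant short loops we obtain only a bound, which can be strict: square tori have $\mu_*=3$ and $p_c=1/2$. Finally, Eq. (3) is asymptotic, and we have not tested how closely the peeling curve of a finite empirical network follows its susceptibility peaks.

## Methods

### M1. Loads on edges

Our main tool is an NB analogue of the labelings that Lu and Man [17] used for adjacency eigenvalues.

**Lemma 6.** *If $s>\mu(G)$, there are loads $\alpha_{ij}\in(0,1]$, one for each ordered pair of neighbors, such that $\sum_j\alpha_{ij}\le1$ at every node and*

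$$s^2\alpha_{ij}\alpha_{ji}\ge(1-\alpha_{ij})(1-\alpha_{ji}).\tag{4}$$

*Proof.* The positive vector $h=\sum_{n\ge0}s^{-n}\mathbf B^n\mathbf 1$ satisfies $\mathbf Bh\le sh$. Set $\alpha_{ij}=h_{j\to i}/\sum_lh_{l\to i}$. Then $(1-\alpha_{ij})/\alpha_{ij}\le s\,h_{i\to j}/h_{j\to i}$. Multiply this by the same inequality with $i$ and $j$ exchanged. ∎

For $s>1$ and a vector $u\ge0$ on the nodes, define

$$\lambda(r)=\min\Big\{1,\frac{[sr-1]_+}{s^2-1}\Big\},\qquad \ell_i(u)=\sum_{j\sim i}\lambda(u_j/u_i),$$

with $\ell_i(u)=0$ if $u_i=0$.

**Lemma 7.** *If nonnegative loads satisfy Eq. (4) on every edge, then*

$$\sum_iu_i^2\,\ell_i(u)\le\sum_iu_i^2\sum_j\alpha_{ij}.\tag{5}$$

*Proof.* We compare the contributions of an edge with $u_i=a\ge u_j=b$. The case $b=0$ is trivial. Equation (4) is equivalent to

$$[1+(s^2-1)\alpha_{ij}]\,[1+(s^2-1)\alpha_{ji}]\ge s^2.$$

The inequality of arithmetic and geometric means then gives

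$$\alpha_{ij}a^2+\alpha_{ji}b^2\ge\frac{2sab-a^2-b^2}{s^2-1}.$$

For $a\le sb$, this lower bound is the contribution of the edge to the left side of Eq. (5). For $a\ge sb$, that contribution stays equal to $b^2$, while the contribution to the right side is nondecreasing in $a$. ∎

Suppose now that $\mu(G-X)<s$, and let $Z=X\cup\partial X$. Deleting $X$ does not change $\ell_i$ for $i\notin Z$. Applying both lemmas to $G-X$ therefore gives

$$\sum_{i\notin Z}u_i^2\,[\ell_i(u)-1]\le\sum_{i\in Z}u_i^2.\tag{6}$$

### M2. Powers of the centrality and proof of Theorem 1

Let $x$ be an NBC with eigenvalue $\mu>s>1$. The eigenvalue equation reads $x_i=\mu v_{i\to j}+v_{j\to i}$ on every edge, so $\mu x_j-x_i=(\mu^2-1)v_{j\to i}$. For $x_i>0$, put $\beta_{ij}=v_{j\to i}/x_i$. Then

$$\sum_j\beta_{ij}=1,\qquad \frac{x_j}{x_i}=\frac{1+(\mu^2-1)\beta_{ij}}{\mu}.\tag{7}$$

Choose $\kappa\in(0,1)$ with $\mu^\kappa=s$, and let $x^\kappa$ be the entrywise power. By Eq. (7),

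$$\ell_i(x^\kappa)=\sum_jg(\beta_{ij}),\qquad g(\beta)=\frac{[1+(\mu^2-1)\beta]^\kappa-1}{s^2-1}.\tag{8}$$

The function $g$ is concave, with $g(0)=0$, $g(1)=1$ and $g\big(\tfrac1{\mu+1}\big)=\tfrac1{s+1}$. Hence $\ell_i(x^\kappa)\ge1$ whenever $x_i>0$. At a node $y$ of largest NBC, Eq. (7) gives $\beta_{yj}\le1/(\mu+1)$ for all $j$, and concavity yields

$$\ell_y(x^\kappa)\ge\frac{\mu+1}{s+1}.$$

Form this vector at each peeling step with $\mu_t>s$. Normalize it to have maximum $1$, and extend it by zero to the deleted nodes. Let $u$ be the entrywise maximum of these vectors. (If there is no such step, the bounds below are trivial.) Since $\lambda$ is nondecreasing, $\ell_i(u)$ is at least the value given by any vector that attains the maximum at $i$. Thus $0\le u\le1$ and

$$\ell_i(u)\ge1\ \text{ if }u_i>0,\qquad u_{y_t}=1,\qquad \ell_{y_t}(u)-1\ge\frac{\mu_t-s}{s+1}.\tag{9}$$

For part (a), take $s>\mu(G-F)$. Use Lemma 6 on $G-F$, and give load $1/(s+1)$ to both ends of each edge in $F$. Equation (4) then holds on all of $G$. By Eqs. (5) and (9),

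$$\sum_t\frac{[\mu_t-s]_+}{s+1}\le\sum_iu_i^2\Big(\sum_j\alpha_{ij}-1\Big)\le\frac{2|F|}{s+1}.$$

Letting $s\downarrow\mu(G-F)$ proves Eq. (2).

For part (b), the sets removed by peeling show that the infimum is at most $\mu_*$. Conversely, let $|X_N|=o(N)$ and $s>\limsup\mu(G_N-X_N)$. There are no macroscopic hubs, so $|Z|=o(N)$. Equations (6) and (9) give

$$\sum_{t:\,y_t\notin Z}[\mu_t-s]_+\le(s+1)|Z|=o(N).$$

Since $\mu_t$ is nonincreasing, $\limsup\mu_{\lfloor fN\rfloor}\le s$ for every $f>0$. ∎

### M3. The supercritical phase

For $c>1$, let $\theta(c)$ be the positive solution of $\theta=1-e^{-c\theta}$. Let $e(S)$ be the number of edges inside a node set $S$. Define $r_L(y)$ as the maximum of $e(S)-|S|+1$ over connected sets $S\ni y$ with $|S|<L$.

**Lemma 8.** *Let $y$ be a node of largest NBC, let $c=p\mu(G)>1$ and let $L\ge2$. Then*

$$\Pr(|C_y|\ge L)\ge\theta(c)-2p\,r_L(y).$$

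Starting from the largest entry of an eigenvector is also the strategy of Ref. [16], for the adjacency matrix. The tree used below is the NB expansion of Ref. [18].

*Proof.* Normalize $x_y=1$, so that $\mu v_{i\to j}\le1$, and write $\theta=\theta(c)$. Percolate the tree $T$ of NB walks from $y$. Let $q^{(n)}_{i\to j}$ be the probability that a copy of $i$, whose parent is a copy of $j$, is connected to a descendant $n$ generations below it.

We claim that $q^{(n)}\ge\theta\mu v$. This holds for $n=0$. By induction and concavity,

$$q^{(n+1)}_{i\to j}=1-\prod_{l\sim i,\;l\ne j}\big(1-pq^{(n)}_{l\to i}\big)\ge1-e^{-c\theta\mu v_{i\to j}}\ge\theta\mu v_{i\to j}.$$

The same calculation at the root shows that its cluster is infinite with probability at least $1-e^{-c\theta x_y}=\theta$.

Now let $S\ni y$ be a connected set in $G$, with $b(S)$ outgoing edges and $\tau(S)$ spanning trees. Then

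$$\Pr(C_y=S)\le\tau(S)\,p^{|S|-1}(1-p)^{b(S)}.$$

Each spanning tree lifts to a subtree of $T$ that contains the root and has $b(S)+2[e(S)-|S|+1]$ outgoing edges. Different trees have different lifts. Summing over $|S|<L$ gives

$$(1-p)^{2r_L(y)}\Pr(|C_y|<L)\le1-\theta.$$

Bernoulli's inequality completes the proof. ∎

If $R>1$, there are $f>0$ and $c>1$ such that $p\mu_{\lfloor fN\rfloor}\ge c$ along a subsequence. Apply Lemma 8 to $y_t$ in $G^t\subseteq G$, for each $t\le fN$. In the locally tree-like case, $r_L(y_t)=0$ for all but $o(N)$ of these nodes. If $p\to0$, the error is at most $pL^2=o(1)$. In both cases $P\ge f\theta(c)$, which proves Theorem 2(a).

For Theorem 2(b), note that at most $L|U_N|=o(N)$ nodes of $\partial_pU_N$ lie in clusters smaller than $L$. Hence $P\ge\limsup\mathbb E|\partial_pU_N|/N>0$.

### M4. The subcritical phase

We must show that the $o(N)$ peeled nodes cannot make the rest of the network percolate. Let $W^{[r]}$ be the set of nodes within open distance $r$ of a set $W$.

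**Lemma 9.** *Suppose that percolation is not hub-driven, and let $\varepsilon>0$.*

*(i) There is $\Delta$ such that, for large $N$, at most $\varepsilon N$ nodes have $pk_i>\Delta$.*

*(ii) For every $r$ there is $\delta>0$ such that, for large $N$, $\mathbb E|W|\le\delta N$ implies $\mathbb E|W^{[r]}|\le\varepsilon N$. The random set $W$ may depend on the percolation.*

*Proof.* For every $\varepsilon'>0$ there is $\delta'\in(0,1)$ such that, for large $N$ and deterministic $U$,

$$|U|\le\delta'N\quad\Longrightarrow\quad\mathbb E|\partial_pU|\le\varepsilon'N.\tag{10}$$

Otherwise a diagonal choice of sets would make percolation hub-driven.

Let $H=\{i:pk_i>\Delta\}$. Choose $U$ independently of the percolation, including each node with probability $\delta'/2$. For large $\Delta$, each node of $H$ lies in $\partial_pU$ with probability at least $1-e^{-\delta'\Delta/2}\ge1/2$. Since $|U|\le\delta'N$ with probability tending to one, $|H|\le2\varepsilon'N+o(N)$. This proves (i).

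By (i) and Eq. (10), we can choose $\Delta$ so that $\mathbb E|\partial_pH|\le\varepsilon N/2$. Outside $H$, the open degree has second moment at most $\Delta^2+\Delta$. The Cauchy–Schwarz inequality gives

$$\mathbb E|W^{[1]}|\le\delta N+\varepsilon N/2+N\sqrt{\delta(\Delta^2+\Delta)}.$$

This proves (ii) for $r=1$, and iteration gives the general case. ∎

Given loads from Lemma 6, call a step $i\to j$ *ascending* if $\alpha_{ij}>1/2$, and *descending* if its reverse is ascending. At most one ascending step leaves each node. Thus there are at most $N$ ascending walks, and at most $N$ descending walks, of any given length.

Call an NB walk *trimmed* if its first step is not ascending and its last step is not descending. From any NB walk, remove the longest ascending initial part, and then the longest descending final part. What remains is empty or trimmed.

**Lemma 10.** *There are at most $2Ns^n$ trimmed walks of length $n\ge1$.*

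*Proof.* For an NB walk $\gamma=(i_0,\dots,i_n)$, set

$$\pi(\gamma)=\alpha_{i_0i_1}\prod_{m=1}^{n-1}\frac{\alpha_{i_mi_{m+1}}}{1-\alpha_{i_mi_{m-1}}}.$$

The denominators are positive because interior nodes have degree at least two. Since $\sum_j\alpha_{ij}\le1$, these weights sum to at most one over the walks of length $n$ from a given node.

If $\gamma$ is trimmed and $\bar\gamma$ is its reversal, Eq. (4) gives

$$\pi(\gamma)\pi(\bar\gamma)\ge s^{-2n}(1-\alpha_{i_0i_1})(1-\alpha_{i_ni_{n-1}})\ge s^{-2n}/4.$$

Hence $\pi(\gamma)+\pi(\bar\gamma)\ge s^{-n}$. Summing over trimmed walks proves the lemma. ∎

*Proof of Theorem 2(c).* Fix $c\in(R,1)$ and set $s=c/p$. Peeling provides a set $X$ of $o(N)$ nodes with $\mu(G-X)<s$. In particular, $p<c$. Equip $G-X$ with loads from Lemma 6.

A *path* will mean a self-avoiding walk, so a path of length $n$ is open with probability $p^n$. For positive integers $r_1,r_2,r_3,L$, define four sets.

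- $W_1$ consists of the starting nodes of open ascending paths of length $r_1$. Then $\mathbb E|W_1|\le Nc^{r_1}$.
- $W_2$ consists of the starting nodes of open trimmed paths of length at least $r_2$. By Lemma 10, $\mathbb E|W_2|\le2Nc^{r_2}/(1-c)$.
- $W_3$ consists of the starting nodes of open descending paths of length $r_3$. Then $\mathbb E|W_3|\le Nc^{r_3}$.
- $W_4$ consists of $X$ and one node from each cluster of size at least $L$. Then $|W_4|\le N/L+o(N)$.

We claim that every node in a cluster of size at least $L$ belongs to

$$W_1\cup W_2^{[r_1]}\cup W_3^{[r_1+r_2]}\cup W_4^{[r_1+r_2+r_3]}.\tag{11}$$

Suppose that such a node is not in the last set. The first $r_1+r_2+r_3$ steps of a shortest open path from it to $W_4$ then lie in $G-X$. Split them into an ascending, a trimmed and a descending part. For some $j\in\{1,2,3\}$, the $j$-th part has length at least $r_j$. The smallest such $j$ places the node in the $j$-th set of Eq. (11).

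Given $\varepsilon>0$, choose $r_1$, $r_2$, $r_3$ and $L$ large, in that order. By Lemma 9(ii), each of the four sets in Eq. (11) then has expected size at most $\varepsilon N$ for large $N$. Thus $P\le4\varepsilon$. ∎

### M5. The giant cluster

The largest cluster has expected size at most $L+\sum_i\Pr(|C_i|\ge L)$ for every $L$. This expected size is therefore $o(N)$ for $p<p_c$.

Above $p_c$ we use the sprinkling argument of Ref. [19], under the three conditions listed after Corollary 3. Fix $p>p'>1/\mu_*$. By Method M3, there is $\delta>0$ such that, for each $L$ and all large $N$, the expected number of nodes in $p'$-clusters of size at least $L$ is at least $4\delta N$. Changing one edge changes this number by at most $2L$, and there are $O(N)$ edges. By the bounded-differences inequality, the number exceeds $3\delta N$ with probability tending to one.

Now raise $p'$ to $p$. If no cluster reaches size $\delta N$, the large $p'$-clusters can be divided into two families, each with at least $\delta N$ nodes, that remain disconnected. There are at most $2^{N/L}$ such divisions.

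By Menger's theorem, the two families are joined in $G$ by at least $\eta N$ edge-disjoint paths. At least $\eta N/2$ of these have length at most a constant $l$, which does not depend on $L$. The probability that some division stays disconnected is thus at most

$$2^{N/L}\exp[-(p-p')^l\eta N/2].$$

This tends to zero if $L$ is large enough. ∎

### M6. Localization on the 2-core

The entry of $v$ on an edge leaving a leaf is zero. Deleting a leaf therefore changes neither $\mu$ nor the NBC of the other nodes. We may thus delete all edges outside the 2-core, keeping the isolated nodes with $x_i=0$. By Theorem 1(b), this does not increase $\mu_*$.

Rescale so that $\sum_ix_i^2=N$, and let $n[a,b]$ count the nodes with $a\le x_i\le b$. It suffices to prove that

$$n[a,b]=o(N)\quad\text{for all fixed }0<a<b.\tag{12}$$

Indeed, at most $N/b^2$ nodes have $x_i>b$. Equation (12) then shows that only $o(N)$ nodes have $x_i\ge a_N$, for some $a_N\to0$. The other nodes carry at most a fraction $a_N^2$ of the sum. The claim about $Y_4$ follows by Cauchy–Schwarz.

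By passing to subsequences, we may assume that $\mu\to\mu_\infty\in(\mu_*,\infty]$.

*Diverging eigenvalue.* At most $N/\mu=o(N)$ nodes have $x_j>\sqrt\mu$, and they have $o(N)$ neighbors. If a node with $x_i\ge a$ is not among these neighbors, then

$$\beta_{ij}\le\frac{x_j}{\mu x_i}\le\frac1{a\sqrt\mu}\quad\text{for all }j\sim i.$$

By Eq. (7), its degree is at least $a\sqrt\mu$. Lemma 9(i) with $p=1$ shows that there are $o(N)$ such nodes.

*Bounded eigenvalue.* Fix $s\in(\mu_*,\mu_\infty)$ and a set $X$ of $o(N)$ nodes with $\mu(G-X)<s$. Let $\mu^\kappa=s$, so that $\kappa$ stays in a compact subset of $(0,1)$. The function $g$ of Eq. (8) then satisfies $g''\le-2c$ on $[0,1]$, for some constant $c>0$. Hence $g(\beta)\ge\beta+c\beta(1-\beta)$. Equation (6) with $u=x^\kappa$, followed by Hölder's inequality, gives

$$c\sum_{i\notin Z,\;x_i>0}x_i^{2\kappa}\Big(1-\max_j\beta_{ij}\Big)\le\sum_{i\in Z}x_i^{2\kappa}\le|Z|^{1-\kappa}N^\kappa=o(N).$$

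For fixed $\eta>0$, all but $o(N)$ of the nodes with $x_i\ge a$ therefore have $\max_j\beta_{ij}\ge1-\eta$. Each such node has degree at least two, so it has a neighbor $i'$ with $\beta_{ii'}\le\eta$.

By Eq. (7), as $\beta_{ii'}\to0$ we have $x_{i'}/x_i\to1/\mu$ and $\beta_{i'i}\to1$, uniformly for large $N$. We can thus fix $\eta$ and constants $0<c_1<c_2<1$ such that

$$c_1\le x_{i'}/x_i\le c_2,\qquad\beta_{i'i}>1/2.$$

The last inequality makes the map $i\mapsto i'$ injective. It follows that $n[a,b]\le n[c_1a,c_2b]+o(N)$. By iteration,

$$n[a,b]\le n[c_1^ra,c_2^rb]+o(N)\quad\text{for every fixed }r.$$

For any $m$, we can choose $m$ values of $r$ for which these intervals are disjoint. Thus $n[a,b]\le N/m+o(N)$, which proves Eq. (12) and Theorem 4. ∎

### M7. Integrated hub

Let $d=101$. Lubotzky, Phillips and Sarnak [20] constructed $(d+1)$-regular graphs of diverging girth whose adjacency matrix $\mathbf A$ has norm at most $2\sqrt d$ on $\mathbf 1^\perp$. Take such a graph with $N$ nodes.

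Let $\mathbf A_n$ count its NB walks of length $n$, and put

$$\mathbf D_n=\mathbf A_n-(d+1)d^{n-1}\mathbf 1\mathbf 1^{\mathsf T}/N\qquad(n\ge1),$$

so that $\mathbf D_n\mathbf 1=0$. We use the standard formula $\mathbf A_n=d^{n/2}(U_n-U_{n-2}/d)(\mathbf A/2\sqrt d)$, where $U_n$ are the Chebyshev polynomials of the second kind [21]. It gives $\|\mathbf D_n\|\le2(n+1)d^{n/2}$. For $|z|>\sqrt d$, it also gives

$$(z^2-1)(z^2+d-z\mathbf A)^{-1}=\mathbf I+\Gamma\ \text{ on }\mathbf 1^\perp,\qquad\Gamma=\sum_{n\ge1}z^{-n}\mathbf D_n.\tag{13}$$

With $\zeta=2/d$, we have $\sum_n\zeta^n\|\mathbf D_n\|<2$.

*Choice of the neighbors.* Let $e_n=\max_i|(\mathbf D_n)_{ii}|$. Since the girth diverges, dominated convergence shows that

$$\rho=\max\Big\{N^{-1/4},\ \sum_n\zeta^ne_n\Big\}\to0.$$

Put each node in a set $S$ independently with probability $\rho$, and define

$$Q_1=\sum_n\zeta^n\big|\mathbf 1_S^{\mathsf T}\mathbf D_n\mathbf 1_S\big|,\qquad Q_2=\sum_n\zeta^n\big\|(\mathbf D_n\mathbf 1_S)|_S\big\|.$$

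In products with $\mathbf D_n$, we may replace $\mathbf 1_S$ by the centered vector $\mathbf 1_S-\rho\mathbf 1$. Separating the diagonal terms and taking second moments of the others gives

$$\mathbb E\big|\mathbf 1_S^{\mathsf T}\mathbf D_n\mathbf 1_S\big|\le\rho Ne_n+\rho\sqrt{2N}\,\|\mathbf D_n\|,$$

$$\mathbb E\big\|(\mathbf D_n\mathbf 1_S)|_S\big\|^2\le\rho Ne_n^2+\rho^2N\|\mathbf D_n\|^2.$$

Hence $\mathbb EQ_1=O(\rho^2N)$ and $\mathbb EQ_2=O(\rho\sqrt N)$. By Markov's inequality, we can fix $S$ with $K=|S|\sim\rho N$ and $Q_1+Q_2^2=O(K^2/N)$.

Join a new hub to all nodes of $S$. Since $K=o(N)$, there are no macroscopic hubs, and all but $o(N)$ nodes see the $(d+1)$-regular tree up to any fixed radius. Thus $p_c=1/d$, and $\mu_*=d$ by Corollary 3.

*The eigenvalue equation.* Suppose that $z$ is an NB eigenvalue of the new graph with $|z-d|\le d/2$. By the Ihara–Bass formula [22], the equations

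$$(z^2-1+k_i)x_i=z\sum_{j\sim i}x_j$$

have a nonzero solution. Write $x_h$ for its value at the hub and $x$ for its restriction to the other nodes. Set $m_i=(zx_h-x_i)/(z^2-1)$ on $S$ and $m_i=0$ elsewhere, and let $M=\sum_im_i$. The equations become

$$(z^2+d-z\mathbf A)x=(z^2-1)m,\qquad(K-1)x_h=zM.$$

By Eq. (13), $x=m+\Gamma m+b\mathbf 1$ for some scalar $b$. Summing the first equation over the nodes gives $(z-d)bN=(d+1)M$. On $S$, the definition of $m$ now reads

$$(z^2+\Gamma_S)m=c\,\mathbf 1_S,\qquad c=zx_h-b,$$

where $\Gamma_S$ is the restriction of $\Gamma$ to $S$. Since $\|\Gamma_S\|<2$, the matrix on the left has an inverse of norm at most one. In particular $c\ne0$, since otherwise the whole solution would vanish.

Let $\sigma=\mathbf 1_S^{\mathsf T}\Gamma_S(z^2+\Gamma_S)^{-1}\mathbf 1_S$. Then $z^2M=c(K-\sigma)$, and the hub equation gives $(K-1)b=c(1-\sigma)$. Eliminating $b$ and $M$, we find

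$$z^2(z-d)(1-\sigma)=\frac{(d+1)(K-1)(K-\sigma)}N.\tag{14}$$

Finally,

$$z^2\sigma=\mathbf 1_S^{\mathsf T}\Gamma_S\mathbf 1_S-(\Gamma_S\mathbf 1_S)^{\mathsf T}(z^2+\Gamma_S)^{-1}(\Gamma_S\mathbf 1_S),$$

so $|\sigma|\le Q_1+Q_2^2=O(K^2/N)$, uniformly in $z$. Since $1\ll K^2/N\ll K$, the right side of Eq. (14) is asymptotic to $(d+1)K^2/N$. The left side is $O(|z-d|\,K^2/N)$. Hence $|z-d|$ is bounded below by a positive constant for large $N$, which proves Theorem 5. ∎

## References

1. B. Karrer, M. E. J. Newman and L. Zdeborová, Percolation on sparse networks, *Phys. Rev. Lett.* **113**, 208702 (2014).
2. K. E. Hamilton and L. P. Pryadko, Tight lower bound for percolation threshold on an infinite graph, *Phys. Rev. Lett.* **113**, 208701 (2014).
3. T. Martin, X. Zhang and M. E. J. Newman, Localization and centrality in networks, *Phys. Rev. E* **90**, 052808 (2014).
4. R. Pastor-Satorras and C. Castellano, The localization of non-backtracking centrality in networks and its physical consequences, arXiv:2005.03913.
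5. J. Martin, T. Rogers and L. Zanetti, Percolation and localisation: Sub-leading eigenvalues of the nonbacktracking matrix, arXiv:2501.17774.
6. A. Allard and L. Hébert-Dufresne, On the accuracy of message-passing approaches to percolation in complex networks, arXiv:1906.10377.
7. G. Timár, S. N. Dorogovtsev and J. F. F. Mendes, Localization of nonbacktracking centrality on dense subgraphs of sparse networks, arXiv:2209.02594.
8. F. Morone and H. A. Makse, Influence maximization in complex networks through optimal percolation, *Nature* **524**, 65 (2015).
9. L. Torres, K. S. Chan, H. Tong and T. Eliassi-Rad, Node immunization with non-backtracking eigenvalues, arXiv:2002.12309.
10. L. Cirigliano, C. Castellano, M. Kim, F. Radicchi and H. Sun, Critical properties of the network dismantling transition, arXiv:2608.27613.
11. R. Lyons, Random walks and percolation on trees, *Ann. Probab.* **18**, 931 (1990).
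12. I. Benjamini, A. Nachmias and Y. Peres, Is the critical percolation probability local?, *Probab. Theory Relat. Fields* **149**, 261 (2011).
13. Y. Alimohammadi, C. Borgs and A. Saberi, Locality of random digraphs on expanders, *Ann. Probab.* **51**, 1249 (2023).
14. T. McKenzie, An Alon–Boppana bound for the non-backtracking operator, arXiv:2609.17529.
15. B. Bollobás, C. Borgs, J. Chayes and O. Riordan, Percolation on dense graph sequences, *Ann. Probab.* **38**, 150 (2010).
16. M. Christoph, P. Morawski and Y. Wigderson, The critical probability for percolation on finite graphs, arXiv:2608.19145.
17. L. Lu and S. Man, Connected hypergraphs with small spectral radius, *Linear Algebra Appl.* **509**, 206 (2016).
18. G. Timár, R. A. da Costa, S. N. Dorogovtsev and J. F. F. Mendes, Nonbacktracking expansion of finite graphs, arXiv:1702.05380.
19. N. Alon, I. Benjamini and A. Stacey, Percolation on finite graphs and isoperimetric inequalities, *Ann. Probab.* **32**, 1727 (2004).
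20. A. Lubotzky, R. Phillips and P. Sarnak, Ramanujan graphs, *Combinatorica* **8**, 261 (1988).
21. N. Alon, I. Benjamini, E. Lubetzky and S. Sodin, Non-backtracking random walks mix faster, *Commun. Contemp. Math.* **9**, 585 (2007).
22. H. Bass, The Ihara–Selberg zeta function of a tree lattice, *Int. J. Math.* **3**, 717 (1992).
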